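# Sharp Limits of Moment-Based Recourse for Nearly Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage-validity-aware surrogate of Bui, Nguyen, Yue and Nguyen summarizes a black-box classifier by its class means and covariances on a ball, and hedges against model shifts by perturbing the covariances. We determine how far this design can be improved when the moments are exact, the cost is Euclidean, and the future model is any halfspace through the center of the ball that disagrees with the black box on at most an $\varepsilon$ fraction of it.

As the dimension $d$ grows, the largest shift that the Fisher-Rao and LogDet surrogates withstand is asymptotic to $\sqrt{2/\pi}/(\sqrt d\log d)$. For the Quadratic and Bures surrogates it is asymptotic to $1/(\pi\sqrt{d\log d})$, and no divergence does better.

We then find, up to absolute constants, the least worst-case excess cost of robust recourse. With $L=\min\{d,\log(1/\varepsilon)\}$, it is $\varepsilon(1+\sqrt L/k)$ for moments up to degree $k$. It is $\varepsilon(1+\sqrt L\log(ed/L)/\log N)$ for the best $N\ge d^3$ feature averages fixed in advance. Thus, for $\varepsilon\le e^{-d}$, coming within a constant factor of the full-information cost takes $2^{\Theta(\sqrt d)}$ fixed features. In contrast, first moments and one input-dependent feature attain that cost to first order in $\varepsilon$.

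## 1. Introduction

A person whose loan application is refused by a predictive model may ask what to change in order to be approved. The answer, called a *recourse* [20], takes time to implement, and the model may be retrained in the meantime. A useful recourse should survive a small shift of the model without demanding much extra effort.

Several methods pursue this goal. ROAR [19] fits a local linear surrogate such as LIME [16] and solves a min-max problem over its coefficients. ElliCE [18] requires validity over a set of nearly optimal models. Bui, Nguyen, Yue and Nguyen [3] place the robustness in the surrogate itself. They sample a ball around a boundary point, compute the mean and covariance of each predicted class, and fit a minimax probability machine [13] with ambiguous covariances. Projecting onto this *coverage-validity-aware surrogate* (CVAS) gives the recourse. Among four divergences, they favor Fisher-Rao and LogDet, for which a Mahalanobis measure of validity grows with the ambiguity radius of the unfavorable class.

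The guarantees in [3] concern perturbations of a covariance matrix, which leaves two questions open. How large a change of the *classifier* can the CVAS withstand? And how much cost could be saved by another divergence, by higher moments, or by a different summary altogether?

The closest lower bounds for recourse that we know are due to Yueksel [22]. They concern the step length along the gradient of a smooth score, given a few evaluations of that score. Closer to our methods is the work on learning halfspaces with adversarial label noise. Kalai, Klivans, Mansour and Servedio [11] showed that on the sphere the first moments, or Chow parameters [4], give error $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. Diakonikolas, Kontonis, Tzamos and Zarifis [8] proved a lower bound of this order for minimizers of convex losses under Gaussian inputs, whereas adaptive localization attains $O(\varepsilon)$ [2].

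The rate for first moments is therefore familiar. To our knowledge, the trade-off between the error and the size of the summary has not been determined. Statistical query lower bounds, such as [6, 7] and the non-adaptive bounds of [5], address other problems and rely on inexact answers. Our bounds hold for exact answers and arbitrary post-processing.

### 1.1. Robust Recourse from a Summary of the Black Box

We choose coordinates in which the sampling ball of [3] is the Euclidean unit ball $B\subset\mathbb R^d$, $d\ge2$, and let $X$ be uniform on $B$. A black box is a measurable map $f:\mathbb R^d\to\{-1,+1\}$, where $+1$ is favorable. Write
$$\operatorname{dis}(f,g)=\mathbb P(f(X)\ne g(X)),\qquad h_u(x)=\operatorname{sign}(u^\top x),$$
with $\operatorname{sign}(0)=+1$. Then $\operatorname{dis}(h_u,h_v)=\angle(u,v)/\pi$. For a shift size $0<\varepsilon\le1/4$, the possible future models are the $h_u$ with $u$ in
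$$\mathcal U_\varepsilon(f)=\{u:\ \|u\|=1,\ \operatorname{dis}(f,h_u)\le\varepsilon\}.$$
We consider the *nearly linear* black boxes, those for which this set is nonempty.

**Definition 1.1 (Robustness and price).** A rule $(f,x_0)\mapsto x_r$ is *$\varepsilon$-robust* if $u^\top x_r\ge0$ for all $f$, all $u\in\mathcal U_\varepsilon(f)$ and all $x_0\in B$. Its *price* is the supremum, over the same triples, of
$$\|x_r-x_0\|-(-u^\top x_0)_+ .$$

The price is the cost paid beyond that of a user who knows the future model.

A *summary* is specified by a finite-dimensional space $V\subset L^1(B)$ of features. It consists of the numbers $\mathbb E[f(X)p(X)]$ for $p\in V$. If $V$ contains the constants, this amounts to the class probabilities and the class-conditional averages of the features. A *$V$-rule* depends on $f$ only through its summary. Let $\mathcal P_k$ denote the polynomials of degree at most $k$. Every CVAS gives a $\mathcal P_2$-rule. Summaries ignore null sets, so requiring $f(x_0)=-1$ would not affect our bounds.

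Throughout, expectations are exact, logarithms are natural, and
$$L=\min\{d,\log(1/\varepsilon)\}.$$
The symbol $\asymp$ means equality up to absolute constant factors.

### 1.2. Contributions

Within this model, we prove the following.

- **Breakdown points.** We find the largest tolerable shift, with its leading constant as $d\to\infty$, for all four surrogates of [3] (Theorems 2.3 and 2.6). The Quadratic and Bures surrogates are asymptotically optimal among all divergences. The Fisher-Rao and LogDet surrogates are not.
- **Price of moments.** We determine the optimal price for every moment degree (Theorem 3.3). Covariances do not lower it at all (Proposition 3.2). For shifts below a constant multiple of its breakdown point, the Fisher-Rao CVAS is optimal up to a constant among rules that use two moments (Corollary 3.4).
- **Price of arbitrary summaries.** We give matching bounds in $d$, $\varepsilon$ and $N$ for the best $N\ge d^3$ fixed features (Theorem 4.1).
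- **An input-dependent summary.** First moments and one feature chosen from $x_0$ attain the full-information price to first order in $\varepsilon$ (Theorem 4.2).

Section 2 studies the CVAS family, Section 3 treats all moment-based rules, and Section 4 treats general features. The proofs are collected in Appendix A.

## 2. Breakdown Points of Coverage-Validity-Aware Surrogates

Let $\mu_y$ and $\Sigma_y$ be the mean and covariance of $X$ given $f(X)=y$, and put $\sigma_y(w)=\sqrt{w^\top\Sigma_yw}$. For a divergence $\varphi$ and radii $\rho_y\ge0$, let $\tau_y(w)$ be the maximum of $\sqrt{w^\top\Sigma w}$ over $\varphi(\Sigma\,\|\,\Sigma_y)\le\rho_y$. By [3, Section 3.1], the CVAS is $\operatorname{sign}(w^\top x-b)$, where
$$w\in\operatorname*{arg\,min}_{w^\top(\mu_{+1}-\mu_{-1})=1}\ \tau_{+1}(w)+\tau_{-1}(w),\qquad b=\frac{\tau_{-1}(w)\,w^\top\mu_{+1}+\tau_{+1}(w)\,w^\top\mu_{-1}}{\tau_{+1}(w)+\tau_{-1}(w)}.\tag{1}$$
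The four divergences of [3, Section 4] give the following functions.

| Divergence | $\tau_y(w)$ |
|---|---|
| Fisher-Rao | $c_y\sigma_y(w)$, with $c_y=e^{\rho_y/2}$ |
| LogDet | $c_y\sigma_y(w)$, with $c_y\ge1$ a strictly increasing function of $\rho_y$ alone |
| Quadratic | $(\sigma_y(w)^2+\sqrt{\rho_y}\lVert w\rVert^2)^{1/2}$ |
| Bures | $\sigma_y(w)+\sqrt{\rho_y}\lVert w\rVert$ |

The Bures formula appears in [3] with $\rho_y$ in place of $\sqrt{\rho_y}$, which only reparametrizes the family. We rescale $(w,b)$ so that $\|w\|=1$. The recourse is the projection
$$x_r=x_0+(b-w^\top x_0)_+\,w.\tag{2}$$

**Definition 2.1 (Breakdown point).** The breakdown point $\varepsilon_d^\star(\varphi)$ is the supremum of the $\varepsilon$ for which some choice of radii makes (2) an $\varepsilon$-robust rule. The radii and any tie-breaking may depend on $d$, $\varepsilon$ and the moments.

Robustness turns on whether the shift of the hyperplane exceeds its tilt.

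**Lemma 2.2 (Shift versus tilt).** Let $u$ be a unit vector and $\alpha=\angle(w,u)$. The recourse (2) satisfies $u^\top x_r\ge0$ for all $x_0\in B$ if and only if $\alpha<\pi/2$ and $b\ge\tan\alpha$.

### 2.1. Fisher-Rao and LogDet Surrogates

**Theorem 2.3 (Fisher-Rao and LogDet breakdown).** If $\varphi$ is the Fisher-Rao or the LogDet divergence, then
$$\lim_{d\to\infty}\varepsilon_d^\star(\varphi)\,\sqrt d\,\log d=\sqrt{2/\pi}.$$
Moreover, fix any $\delta\in(0,1)$ and any radii $\rho_{-1}>\rho_{+1}\ge0$. For all large $d$, these radii give an $\varepsilon$-robust rule with $\varepsilon=(1-\delta)\sqrt{2/\pi}/(\sqrt d\log d)$.

Thus all fixed radii with $\rho_{-1}>\rho_{+1}$ withstand the same shift to leading order. To see why, put $R=\sqrt{d+2}$, so that $Y=RX$ has identity covariance, and define
$$m=\mathbb E|Y_1|,\qquad \chi=\mathbb E[f(X)Y],\qquad Q=\mathbb E[f(X)YY^\top],$$
$$H=\min\{d+2,\ 2(1+2/d)(1+\log(1/\varepsilon))\},\qquad \eta=\varepsilon H.$$
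Note that $H\asymp L$.

**Proposition 2.4 (First-order expansion).** Let $u\in\mathcal U_\varepsilon(f)$, and suppose that $\eta$ is below a small absolute constant. Put $\gamma=(c_{-1}-c_{+1})/(c_{-1}+c_{+1})$ and $P_u=I-uu^\top$. The Fisher-Rao and LogDet surrogates satisfy
$$w=u+P_u\big(\chi/m+\gamma\,Qu\big)+O(\eta^2),\qquad Rb=\gamma m+O(\eta),$$
with absolute implied constants.

The same factor $\gamma$ multiplies the intended shift and an unintended tilt. Once the tilt dominates, a larger radius cannot compensate for it. The next example realizes this by changing labels far from the center, a device also used in [8].

**Counterexample 2.5.** Fix $\delta>0$ and let $\varepsilon=(1+\delta)\sqrt{2/\pi}/(\sqrt d\log d)$. Choose $T$ with $\mathbb P(Y_1\ge T,\,Y_2\ge T)=\varepsilon$. Let $f$ approve $x$ exactly when $x_1\ge0$ and $\min\{x_1,x_2\}<T/R$. For all large $d$, the Fisher-Rao and LogDet surrogates of $f$ have two properties.

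1. For every pair of radii, some $x_0\in B$ receives a recourse that $h_{e_1}$ rejects.
2. For every pair of radii with $\rho_{-1}\ge\rho_{+1}$, both the $\ell_1$ and the $\ell_2$ projection of
$$x_0=\big(-d^{-1/4},-\sqrt{1-d^{-1/2}},0,\dots,0\big)$$
onto $\{x:w^\top x\ge b\}$ are rejected by $f$ itself.

### 2.2. Quadratic and Bures Surrogates

**Theorem 2.6 (Optimal divergences).**

1. If $\varphi$ is the Quadratic or the Bures divergence, then
$$\lim_{d\to\infty}\varepsilon_d^\star(\varphi)\sqrt{d\log d}=1/\pi.$$
2. Fix $\delta>0$, let $d$ be large, and let $\varepsilon=(1+\delta)/(\pi\sqrt{d\log d})$. If $(w,b)$ is computed from the $\mathcal P_2$-summary and always satisfies $b\le w^\top\mu_{+1}$, then (2) is not $\varepsilon$-robust. By (1), this covers every divergence.

For this criterion, the ranking suggested in [3] is reversed. The ratio of the two breakdown points grows only like $\sqrt{\log d}$, so this worst-case statement does not conflict with the low-dimensional experiments there.

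The decay with $d$ comes from the cap $b\le w^\top\mu_{+1}$. By Lemma 2.2 and (4) below, the uncapped surrogate $w=\chi/\|\chi\|$, $b=4\varepsilon\sqrt H/m$ is $\varepsilon$-robust in every dimension once $\varepsilon$ is below an absolute constant. We therefore turn to the cost of unrestricted rules.

## 3. Price of Moment-Based Recourse

### 3.1. Relationship with Optimal Recovery

Let $\operatorname{price}_\varepsilon(V)$ be the least price of an $\varepsilon$-robust $V$-rule. As in the theory of optimal recovery [15], we relate it to a diameter of information:
$$\Delta_\varepsilon(V)=\sup\{\angle(u,u'):\ u\in\mathcal U_\varepsilon(f),\ u'\in\mathcal U_\varepsilon(g),\ f\text{ and }g\text{ have the same summary}\}.$$

**Proposition 3.1 (Exact price).** For every $V$,
$$\operatorname{price}_\varepsilon(V)=\sin\min\{\Delta_\varepsilon(V),\pi/2\}.$$
Moreover, $\Delta_\varepsilon(V)\ge2\pi\varepsilon$, and every $\varepsilon$-robust rule has price at least $\sin(2\pi\varepsilon)$, even if it knows $f$ completely.

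The diameter also governs fidelity. By the triangle inequality, the least worst-case disagreement between a nearly linear $f$ and a surrogate computed from its summary lies between $\Delta_\varepsilon(V)/(2\pi)-\varepsilon$ and $\Delta_\varepsilon(V)/\pi+\varepsilon$.

### 3.2. Moments of Arbitrary Degree

**Proposition 3.2 (Even moments).** For every $j\ge1$, $\Delta_\varepsilon(\mathcal P_{2j})=\Delta_\varepsilon(\mathcal P_{2j-1})$.

In particular, adding the class covariances to the first moments leaves the optimal price unchanged. Higher odd moments do help.

**Theorem 3.3 (Price of moments).** For all $d\ge2$, $0<\varepsilon\le1/4$ and $k\ge1$,
$$\operatorname{price}_\varepsilon(\mathcal P_k)\asymp\Delta_\varepsilon(\mathcal P_k)\asymp\varepsilon\Big(1+\frac{\sqrt L}{k}\Big).$$

**Corollary 3.4 (Optimality for small shifts).** There is an absolute $c>0$ with the following property. If $\varepsilon\le c/(\sqrt d\log d)$, then the Fisher-Rao CVAS with $\rho_{+1}=0$ and a suitable $\rho_{-1}=\rho_{-1}(d,\varepsilon)$ is $\varepsilon$-robust with price $O(\varepsilon\sqrt L)$. No $\varepsilon$-robust $\mathcal P_2$-rule improves this by more than a constant factor.

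## 4. Price of General Summaries

### 4.1. Fixed Features

Monomials could be replaced by kernel features, histogram cells or hidden units of a fixed network. The next theorem covers all such choices. The features need only be integrable, and they may be designed with knowledge of $\varepsilon$.

**Theorem 4.1 (Price of $N$ features).** For all $d\ge2$, $0<\varepsilon\le1/4$ and $N\ge d^3$,
$$\inf_{\dim V\le N}\operatorname{price}_\varepsilon(V)\asymp\inf_{\dim V\le N}\Delta_\varepsilon(V)\asymp\varepsilon\Big(1+\frac{\sqrt L\,\log(ed/L)}{\log N}\Big).$$
The lower bounds hold for all $N\ge d$.

The theorem has three consequences.

- If $L\le d^{0.9}$, polynomially many features improve on Corollary 3.4 by at most a constant factor.
- If $\varepsilon\le e^{-d}$, then $d^3$ features attain a price of order $\varepsilon\sqrt d/\log d$. This beats moments of any fixed degree by a factor of order $\log d$.
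- If $\varepsilon\le e^{-d}$, then $2^{\Theta(\sqrt d)}$ features are necessary and sufficient for price $O(\varepsilon)$.

For the lower bound, we conceal a rotation of the boundary from low-degree moments by changing labels within about $\sqrt L$ standard deviations of the center. Moment matching on such a range and random hidden directions both appear in [7], and duality with polynomials is used in [6]. A randomly rotated copy of our pair is almost invisible to any $N$ features. The remaining work is to make it exactly invisible, with a loss that does not grow as $\varepsilon\to0$. The upper bound compresses a Chebyshev kernel by random projection, following an argument for approximate rank in [14].

### 4.2. An Input-Dependent Feature

Theorem 4.1 assumes that one feature space serves all inputs in the ball. This assumption cannot be dropped from the bound on the price. For $x_0\ne0$, define
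$$w=\frac{\chi}{\|\chi\|},\qquad \psi=\pi\operatorname{dis}(f,h_{x_0}),\qquad \zeta=\frac{4\varepsilon^2H}{m^2},$$
and return
$$x_r=x_0+\frac{\|x_0\|\,(\pi\varepsilon-\cos\psi)_+}{1-\zeta}\,w.\tag{3}$$
For $x_0=0$, return $0$. This rule uses only the $d+1$ features $x_1,\dots,x_d$ and $h_{x_0}$.

**Theorem 4.2 (Input-dependent summary).** If $\varepsilon$ is below an absolute constant, then (3) is $\varepsilon$-robust with price at most $2\pi\varepsilon+O(\varepsilon^2L)$.

By Proposition 3.1, the constant $2\pi$ is optimal. The rule is still a projection onto a linear surrogate. Its slope is the limiting Bures slope of [3], and only its intercept depends on the input.

## 5. Conclusions

We determined the limits of the CVAS design for nearly linear black boxes. Changing the divergence raises the Fisher-Rao breakdown point by a factor of order $\sqrt{\log d}$ and no more. For small shifts, the Fisher-Rao surrogate already uses two moments optimally up to a constant, and larger fixed summaries reduce the price only logarithmically in their size. Letting the summary depend on the input is far more effective.

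Our guarantees concern linear future models through the center of the ball, and they do not account for sampling error or actionability constraints. The lower bounds of Theorems 3.3 and 4.1 are worst-case statements over measurable black boxes. They do not cover adaptive features, or raw samples drawn after the black box is fixed.

## Appendix A. Proofs

### A.1. Standard Facts

For functions and random variables, $\|\cdot\|_j$ is the $L^j$ norm under the relevant probability measure. We write $\omega$ for a uniform point of the sphere $S^{d-1}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**(F1) Planar projections.** The projection of $X$, or of $\omega$, onto a plane has a uniform polar angle independent of its length $r$. For $X$, we have $\mathbb P(r>t)=(1-t^2)^{d/2}$ on $[0,1]$. For $\omega$,
$$\mathbb Er^{2i}=i!\Big/\prod_{l=0}^{i-1}(d/2+l)\le(2i/d)^i.$$
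Hence $\|r\|_j\le\sqrt{2j/d}$ in both cases, for all integers $j\ge1$.

**(F2) Polynomial inequalities** [12, 17]. Suppose that $\deg q\le k$ and $|q|\le1$ on $[-1,1]$. Then $|q'(x)|\le k/\sqrt{1-x^2}$ for $|x|<1$, and $|q(x)|\le(2|x|)^k$ for $|x|\ge1$. If a bivariate polynomial of degree at most $k$ is bounded by $1$ on a disc of radius $t$, its gradient has norm at most $k^2/t$ there.

**(F3) Lyapunov rounding** [9]. Given a measurable $F:B\to[-1,1]$ and finitely many $p_i\in L^1(B)$, some $f:B\to\{-1,+1\}$ has $\mathbb E[fp_i]=\mathbb E[Fp_i]$ for all $i$. Including $h_u$ among the $p_i$ gives $\operatorname{dis}(f,h_u)=\frac12\|F-h_u\|_1$.

**(F4) Spherical harmonics** [1]. For $D\in L^2(S^{d-1})$, $d\ge3$, let $D_j$ be its component in the space of harmonics of degree $j$, which has dimension $n_j$. The addition formula and Laplace's integral give
$$\frac{\|D_j\|_2^2}{n_j}=\mathbb E\big[D(\omega)D(\omega')\Gamma_j(\omega^\top\omega')\big],\qquad \Gamma_j(x)=\mathbb E\big(x+\mathrm i\sqrt{1-x^2}\,\xi\big)^j.$$
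Here $\omega'$ is an independent copy of $\omega$, and $\xi$ is a coordinate of a uniform point of $S^{d-2}$. For a Haar orthogonal matrix $O$ and $p\in L^2(S^{d-1})$, Schur orthogonality gives
$$\mathbb E_O\langle D\circ O,p\rangle^2=\sum_j\|D_j\|_2^2\,\|p_j\|_2^2/n_j.$$

**(F5) Auerbach's lemma** [21]. Every finite-dimensional normed space has a basis of unit vectors $p_i$ with $\max_i|a_i|\le\|\sum_ia_ip_i\|$ for all scalars $a_i$.

**(F6) Johnson-Lindenstrauss lemma** [10]. Given $n\ge2$ Euclidean vectors of squared norm at most $M$ and $0<\delta<M$, some linear map into dimension $O(M^2\delta^{-2}\log n)$ preserves their inner products to within $\delta$.

### A.2. Proofs of Section 2

*Proof of Lemma 2.2.* If $\alpha\ge\pi/2$, the input $x_0=-u$ gives $u^\top x_r\le-1$. If $b<0$, a small negative multiple of $u$ is left unchanged by (2), and it is rejected.

In the remaining case, write $u=w\cos\alpha+v\sin\alpha$ with a unit vector $v\perp w$. Then
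$$u^\top x_r=\max\{b,w^\top x_0\}\cos\alpha+v^\top x_0\sin\alpha\ge b\cos\alpha-\sin\alpha,$$
with equality at $x_0=-v$. ∎

We next record some moment estimates. Since $0<m<1$ and $m\to m_\infty:=\sqrt{2/\pi}$, the number $m$ is bounded away from $0$ and $1$.

The variable $Z=Y_1^2+Y_2^2$ is at most $d+2$, and $\mathbb P(Z>z)\le e^{-zd/(2d+4)}$ by (F1). For an event $E$ of probability at most $\varepsilon$, it follows that
$$\mathbb E[Z1_E]\le\int_0^\infty\min\{\varepsilon,\mathbb P(Z>z)\}\,dz\le\varepsilon H.$$
The same holds in every plane.

Now $\mathbb Eh_u=0$, $\mathbb E[h_uY]=mu$ and $\mathbb E[h_uYY^\top]=0$. Let $u\in\mathcal U_\varepsilon(f)$, take $E=\{f\ne h_u\}$, and write $\bar f=\mathbb Ef$. The Cauchy-Schwarz inequality and $2|Y_1Y_2|\le Z$ yield
$$|\bar f|\le2\varepsilon,\qquad\|\chi-mu\|\le2\varepsilon\sqrt H,\qquad\|Q\|_{\rm op}\le2\eta,\qquad\|P_uQu\|\le\eta.\tag{4}$$
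Finally, $1_{\{f=y\}}=(1+yf)/2$ gives
$$R\mu_y=\frac{y\chi}{1+y\bar f},\qquad R^2\Sigma_y=\frac{I+yQ}{1+y\bar f}-\frac{\chi\chi^\top}{(1+y\bar f)^2}.\tag{5}$$

*Proof of Proposition 2.4.* Both covariances are positive definite, and $\mu_{+1}-\mu_{-1}$ is a positive multiple of $\chi$. In particular, $\chi^\top w>0$.

The optimality condition of (1) says that $\sum_y(c_y/\sigma_y(w))\Sigma_yw$ is a multiple of $\chi$. Taking the inner product with $w$ shows that the multiple is positive. Substitute (5) and move the rank-one terms to the other side. Then $\sum_ya_y(I+yQ)w$ is a positive multiple of $\chi$, where $a_y=c_y/(\sigma_y(w)(1+y\bar f))$. Hence $w$ is a positive multiple of
$$(I-\tilde\gamma Q)^{-1}\chi=mu+(\chi-mu)+\tilde\gamma mQu+O(\eta^2),\qquad \tilde\gamma=\frac{a_{-1}-a_{+1}}{a_{-1}+a_{+1}}\in(-1,1),$$
where we used (4). Normalizing gives
$$w=u+P_u(\chi/m+\tilde\gamma Qu)+O(\eta^2)=u+O(\eta).$$

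By (4) and (5), it follows that $Rw^\top\mu_y=ym+O(\eta)$ and $R^2\sigma_y(w)^2=1-m^2+O(\eta)$. Therefore both $\log(a_{-1}/a_{+1})$ and $\log(\tau_{-1}/\tau_{+1})$ equal $\log(c_{-1}/c_{+1})+O(\eta)$. Since $(x-1)/(x+1)=\tanh(\frac12\log x)$, we obtain
$$\tilde\gamma=\gamma+O(\eta),\qquad \frac{\tau_{-1}-\tau_{+1}}{\tau_{-1}+\tau_{+1}}=\gamma+O(\eta),$$
uniformly in the radii. The first estimate gives the claim for $w$. The second, inserted in (1), gives the claim for $b$. ∎

Combining Proposition 2.4 with (4), the angle $\alpha=\angle(w,u)$ is acute and satisfies
$$R(b-\tan\alpha)\ge\gamma(m-R\eta)-\frac{2R\varepsilon\sqrt H}{m}-C(\eta+R\eta^2).\tag{6}$$

In the next three proofs, $\delta$ is fixed and constants may depend on it. We have $\varepsilon=d^{-1/2+o(1)}$, so $H=(1+o(1))\log d$. The density of $(Y_1,Y_2)$ is
$$\frac{d}{2\pi(d+2)}\Big(1-\frac{\|z\|^2}{d+2}\Big)^{(d-2)/2}.$$
For fixed $0<\nu<1/2$, a unit square at distance $\sqrt{2\nu\log d}$ from the origin therefore has probability $d^{-\nu+o(1)}$, which eventually exceeds $2\varepsilon$. Consequently,
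$$\begin{aligned}\mathbb P(Y_1\ge T,\,Y_2\ge T)=\varepsilon&\ \Longrightarrow\ T^2\ge(\tfrac12-o(1))\log d,\\ \mathbb P(|Y_2|\ge T)=2\varepsilon&\ \Longrightarrow\ T^2\ge(1-o(1))\log d.\end{aligned}\tag{7}$$

*Proof of Counterexample 2.5.* Let $E=\{Y_1\ge T,\,Y_2\ge T\}$. Then $f=h_{e_1}-2\cdot1_E$, so $e_1\in\mathcal U_\varepsilon(f)$. Also $\eta=O(d^{-1/2})$. Put
$$A_1=-R\chi_2/m\ge2R\varepsilon T/m,\qquad A_2=-RQ_{21}\in[2R\varepsilon T^2,\,R\eta].$$
By (7), for large $d$ we have $A_1\ge c/\sqrt{\log d}$ and $m\le A_2\le C$. Proposition 2.4 gives
$$-R(w_2+b)=A_1+\gamma(A_2-m)+O(d^{-1/2}).$$
If $b\ge0$, the same proposition forces $\gamma\ge-C\eta$. Hence, whenever $b\ge0$ or $\gamma\ge0$,
$$b+w_2\le-c/\sqrt{d\log d}.\tag{8}$$
For any radii, then, either $b<0$ or $b<|w_2|\le\tan\angle(w,e_1)$. Lemma 2.2 proves part 1.

For part 2, we have $\gamma\ge0$, so (8) holds. Moreover, $w=e_1+O(d^{-1/2})$ and $b=O(d^{-1/2})$, so $w^\top x_0<b$. The $\ell_1$ projection changes only the first coordinate, which becomes
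$$\frac{b+w_2\sqrt{1-d^{-1/2}}}{w_1}=\frac{b+w_2+O(1/d)}{w_1}<0.$$
The $\ell_2$ projection is $x_0+\lambda w$ with $\lambda>0$. Its first coordinate equals the displayed value minus $\lambda(1-w_1^2)/w_1$, so it is also negative. Hence $f$ rejects both points. ∎

*Proof of Theorem 2.3.* An $\varepsilon$-robust rule is also robust for every smaller shift. Counterexample 2.5 therefore gives the upper bound on $\varepsilon_d^\star(\varphi)$.

Conversely, fix $\rho_{-1}>\rho_{+1}$, so that $\gamma>0$ is fixed. Let $\varepsilon=(1-\delta)m_\infty/(\sqrt d\log d)$. Then $R\eta\to(1-\delta)m_\infty$ and $R\varepsilon\sqrt H\to0$. The right-hand side of (6) does not depend on $f$ or $u$, and it tends to $\gamma\delta m_\infty>0$. Lemma 2.2 completes the proof. ∎

*Proof of Theorem 2.6.* We begin with part 2. Choose $T$ with $\mathbb P(|Y_2|\ge T)=2\varepsilon$. Let $f=h_{e_2}$ on $\{|Y_2|\ge T\}$ and $f=h_{e_1}$ elsewhere, so that $\operatorname{dis}(f,h_{e_1})=\varepsilon$. Since $f$ is odd almost everywhere, $\bar f=0$ and $Q=0$. Furthermore,
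$$\chi=(\chi_1,\chi_2,0,\dots,0),\qquad \chi_1>0,\qquad\chi_2\ge2\varepsilon T,\qquad\|\chi\|\le m.$$
The last bound holds because $v^\top\chi\le\mathbb E|v^\top Y|=m$ for every unit $v$.

Let $\alpha_0=\angle(\chi,e_1)$, and let $J=2\chi\chi^\top/\|\chi\|^2-I$. The black box $f\circ J$ has the same $\mathcal P_2$-summary as $f$, and $Je_1\in\mathcal U_\varepsilon(f\circ J)$. As $\angle(e_1,Je_1)=2\alpha_0$, the common slope $w$ makes an angle of at least $\alpha_0$ with one of these two vectors. By Lemma 2.2 and (5), robustness would imply
$$m\ge\|\chi\|\ge Rb\ge R\tan\alpha_0\ge2R\varepsilon T/m.$$
By (7) and $m_\infty^2=2/\pi$, the last expression is at least $(1+\delta-o(1))m_\infty$. This is a contradiction for large $d$.

For part 1, it remains to prove robustness at $\varepsilon=(1-\delta)/(\pi\sqrt{d\log d})$. Take $\rho_{+1}=0$, with $\rho_{-1}=d^4$ for Bures and $\rho_{-1}=d^8$ for Quadratic. Then
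$$\tau_{+1}(w)\le\|w\|,\qquad d^2\|w\|\le\tau_{-1}(w)\le(d^2+1)\|w\|.$$
Compare the minimizer in (1) with the feasible multiple of $\chi$. This gives $\cos\angle(w,\chi)\ge d^2/(d^2+2)$. After normalization, we therefore have $w=\chi/\|\chi\|+O(1/d)$ and $b=\|\mu_{+1}\|+O(1/d)$. By (4) and (5), uniformly in $f$ and $u\in\mathcal U_\varepsilon(f)$,
$$Rb\to m_\infty,\qquad R\tan\angle(w,u)\le\frac{2R\varepsilon\sqrt H}{m-2\varepsilon\sqrt H}+o(1)\to(1-\delta)m_\infty.$$
Lemma 2.2 completes the proof. ∎

### A.3. Proofs of Section 3

*Proof of Proposition 3.1.* Let $f,g,u,u'$ be as in the definition of $\Delta=\Delta_\varepsilon(V)$, and let $\theta=\angle(u,u')$. There is a unit vector $x_0$ with $u^\top x_0\ge0$ and $-u'^\top x_0=\sin\min\{\theta,\pi/2\}$. A robust $V$-rule returns the same $x_r$ for $f$ and $g$, and $u'^\top x_r\ge0$. Its excess cost at $(f,u,x_0)$ is thus at least $\sin\min\{\theta,\pi/2\}$.

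In particular, take $\theta=2\pi\varepsilon$, and let $f=g$ be the halfspace whose normal bisects $u$ and $u'$. This proves the last sentence of the proposition.

For the upper bound, the rule $x_r=0$ has price at most $1$, so assume that $\Delta<\pi/2$. Let $U$ be the union of $\mathcal U_\varepsilon(g)$ over all $g$ with the observed summary. Project $x_0$ onto the cone $\{x:u^\top x\ge0\ \text{for all }u\in U\}$. This is a robust $V$-rule.

By Moreau's decomposition, its cost is either zero or $-v^\top x_0$ for a unit vector $v$ in the closed conic hull of $U$. For each $u\in U$, the closed convex cone $\{v:u^\top v\ge\|v\|\cos\Delta\}$ contains $U$. Hence $\angle(u,v)\le\Delta$, and
$$-v^\top x_0\le(-u^\top x_0)_++\sin\Delta.\qquad∎$$

*Proof of Proposition 3.2.* Enlarging the feature space cannot increase $\Delta_\varepsilon$. Conversely, suppose that $f$ and $g$ have the same $\mathcal P_{2j-1}$-summary. Let $F(x)=(f(x)-f(-x))/2$, and define $G$ from $g$ in the same way. The odd part of a polynomial in $\mathcal P_{2j}$ lies in $\mathcal P_{2j-1}$, so $F$ and $G$ have the same $\mathcal P_{2j}$-summary. Taking odd parts preserves the correlation with every $h_u$. Rounding by (F3) proves the claim. ∎

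Theorems 3.3 and 4.1 rest on the next two lemmas.

**Lemma A.1 (Concealed rotation).** There is an absolute constant $L_0\ge256$ with the following property. Let $L\ge L_0$ and $1\le k\le\sqrt L$, and put
$$t=\tfrac14\sqrt{L/d},\qquad\theta=\frac{\varepsilon\sqrt L}{60k}.$$
There exist unit vectors $u,u'$ at angle $\theta$ and functions $F,G:S^{d-1}\to[-1,1]$ such that, with $D=F-G$:

- (a) $\|F-h_u\|_1\le\varepsilon/2$, $\|G-h_{u'}\|_1\le\varepsilon/2$ and $\|D\|_1\le\varepsilon\sqrt L$;
- (b) $D$ is orthogonal on the sphere to all polynomials of degree at most $k$;
- (c) $\mathbb E_O\langle D\circ O,p\rangle^2\le\|D\|_1^2\,t^k\,\|p\|_2^2$ for all $p\in L^2(S^{d-1})$.

*Proof.* Take $u,u'$ in the plane of the first two coordinates. Let $z=(\omega_1,\omega_2)$ and $r=\|z\|$. The wedge $W=\{h_u\ne h_{u'}\}$ has probability $\theta/\pi\le\varepsilon\sqrt L$.

Let $\mathcal S$ be the set of functions $s(z)$ that vanish on $W\cup\{r>t\}$ and satisfy $|s|\le1$ and $\|s\|_1\le\varepsilon/2$. We claim that every bivariate polynomial $p$ of degree at most $k$ with $\max_{r\le t}|p|=1$ satisfies
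$$\mathbb E[(h_u-h_{u'})p]\le\varepsilon/4\le\sup_{s\in\mathcal S}\mathbb E[sp].\tag{9}$$

*The right inequality.* By (F2), $|p|\ge1/2$ on some disc of radius $t/(4k^2)$ inside $\{r\le t\}$. On $\{r\le t\}$, the density of $z$ is
$$\frac{d-2}{2\pi}(1-r^2)^{(d-4)/2}\ge\frac d{4\pi}e^{-L/16}.$$
The small disc thus has probability at least $Le^{-L/16}/(1024k^4)\ge e^{-L/16}/(1024L)$. Since $\varepsilon\le e^{-L}$, this exceeds $\varepsilon(1+\sqrt L)$ when $L_0$ is large. The disc therefore contains a set of probability $\varepsilon/2$ that avoids $W$. Take $s=\operatorname{sign}p$ on that set and $s=0$ elsewhere.

*The left inequality.* Put $v_\alpha=(\cos\alpha,\sin\alpha)$ and
$$q_\alpha(x)=\tfrac12\big(p(txv_\alpha)-p(-txv_\alpha)\big).$$
This polynomial is odd and bounded by $1$ on $[-1,1]$. By (F2), $|q_\alpha(x)|\le2k|x|+(2|x|)^k$ for all real $x$. By (F1),
$$\mathbb E|q_\alpha(r/t)|\le\frac{8\sqrt2\,k}{\sqrt L}+\big(8\sqrt{2k/L}\big)^k\le\frac{23k}{\sqrt L},$$
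because $8\sqrt{2k/L}\le1$ when $L_0$ is large.

The function $h_u-h_{u'}$ equals $2$ on an interval $I$ of polar angles of length $\theta$. It equals $-2$ on the opposite interval and vanishes elsewhere. Hence
$$\mathbb E[(h_u-h_{u'})p]=\frac2\pi\int_I\mathbb E\,q_\alpha(r/t)\,d\alpha\le\frac{15k\theta}{\sqrt L}=\frac\varepsilon4.$$

*Parts (a) and (b).* The set $\mathcal S$ is convex and weakly compact in $L^2$, so its moment vectors form a compact convex set. By (9) and the separation theorem, some $s\in\mathcal S$ has the same bivariate moments as $h_u-h_{u'}$ up to degree $k$. Define
$$F=h_u-s\,1_{\{sh_u>0\}},\qquad G=h_{u'}+s\,1_{\{sh_u<0\}}.$$
As $h_u=h_{u'}$ wherever $s\ne0$, both functions take values in $[-1,1]$. We have $D=h_u-h_{u'}-s$ and $\|D\|_1\le2\theta/\pi+\varepsilon/2$, which gives (a).

Averaging a polynomial over the orthogonal maps of the last $d-2$ coordinates produces, on the sphere, a polynomial in $z$ of no larger degree. Since $D$ depends only on $z$, this proves (b).

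*Part (c).* Draw $\omega$ and $\omega'$ independently with density $|D|/\|D\|_1$ relative to the uniform measure. Since $|D|=2\cdot1_W+|s|$, the new law of $r$ is a mixture of its original law and a law on $[0,t]$. Hence $\|r\|_k\le\max\{t,\sqrt{2k/d}\}=t$.

The directions of the last $d-2$ coordinates remain independent and uniform. Take $\xi$ as in (F4), independent of both points. Then (F1) and Minkowski's inequality give
$$\big\||\omega^\top\omega'|+|\xi|\big\|_k\le t^2+\sqrt{\frac{2k}{d-2}}+\sqrt{\frac{2k}{d-1}}\le\frac t4+16\,tL^{-1/4}\le t$$
when $L_0$ is large.

For $j>k$, Laplace's integral yields
$$|\Gamma_j(x)|\le\mathbb E\big(x^2+(1-x^2)\xi^2\big)^{k/2}\le\mathbb E(|x|+|\xi|)^k.$$
The addition formula now gives $\|D_j\|_2^2/n_j\le\|D\|_1^2\,t^k$. For $j\le k$, we have $D_j=0$ by (b). Schur orthogonality proves (c). ∎

**Lemma A.2 (Chebyshev test).** There are absolute constants $K\ge4e$ and $c_1\in(0,1]$ with the following property. For an odd integer $1\le j\le\sqrt L$, let $q$ be the polynomial $\sin(j\arcsin x)$, and put
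$$t=K\sqrt{L/d},\qquad p_v(x)=q(v^\top x/t).$$
Suppose that for every unit $v$, the space $V$ contains a function within $c_1/\sqrt d$ of $p_v$ uniformly on $B$. Then $\Delta_\varepsilon(V)\le C\varepsilon\sqrt L/j$.

*Proof.* The polynomial $q$ has degree $j$, and
$$q(x)=jx-\frac{j(j^2-1)}{3!}x^3+\frac{j(j^2-1)(j^2-9)}{5!}x^5-\cdots.$$
Its coefficient of $x^n$ is thus at most $j^n/n!$ in absolute value.

Take $f,g,u,u'$ as in the definition of $\Delta_\varepsilon(V)$, with $\theta=\angle(u,u')>0$. Let $v=(u-u')/\|u-u'\|$ and $\beta=j/(t\sqrt d)\le1/K$.

The linear term of $p_v$ contributes $(j/t)(m/R)\|u-u'\|\ge c\beta\theta$ to $\mathbb E[(h_u-h_{u'})p_v]$. For the other terms, apply (F1) to a plane containing $u$ and $u'$. Their contribution is at most
$$\frac{2\theta}\pi\sum_{n\ge3}\frac{\beta^n(2n)^{n/2}}{n!}\le C\beta^3\theta$$
in absolute value. Neither constant depends on $K$. Fixing $K$ large gives, for some absolute $c_1\in(0,1]$,
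$$\mathbb E[(h_u-h_{u'})p_v]\ge c_1\theta j/\sqrt L.$$

We next show that $\mathbb E(|p_v|-1)_+\le\varepsilon$. If $L=d$, then $t\ge1$ and $|p_v|\le1$ on $B$. Otherwise put $n=\lceil L\rceil\ge j$. By (F1) and (F2),
$$\mathbb E(|p_v|-1)_+\le\mathbb E\big(2|v^\top X|/t\big)^n\le(4/K)^n\le e^{-L}=\varepsilon.$$
It follows that $|\mathbb E[(f-h_u)p_v]|\le4\varepsilon$, and likewise for $g$ and $u'$.

Finally, $f-g$ is orthogonal to $V$, and $\|f-g\|_1\le2\theta/\pi+4\varepsilon$. Therefore
$$\frac{c_1\theta j}{\sqrt L}-8\varepsilon\le\mathbb E[(f-g)p_v]\le\frac{c_1}{\sqrt d}\Big(\frac{2\theta}\pi+4\varepsilon\Big).$$
Since $1/\sqrt d\le j/\sqrt L$ and $2/\pi<1$, the claim follows. ∎

*Proof of Theorem 3.3.* For the upper bound, apply Lemma A.2 with the largest odd $j\le\min\{k,\sqrt L\}$. Then $p_v\in\mathcal P_k$ and $j\ge\min\{k,\sqrt L\}/3$.

For the lower bound, $\Delta_\varepsilon\ge2\pi\varepsilon$ suffices if $L<L_0$ or $k>\sqrt L$. Otherwise, extend the functions of Lemma A.1 to $B$ so that they are constant along rays. Averaging a polynomial over the radius does not raise its degree. By (b), $F$ and $G$ thus have the same $\mathcal P_k$-summary. By (a) and (F3), $\Delta_\varepsilon(\mathcal P_k)\ge\varepsilon\sqrt L/(60k)$.

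As $\varepsilon(1+\sqrt L)$ is bounded, Proposition 3.1 transfers both estimates to the price. ∎

*Proof of Corollary 3.4.* Since $H\le C\log(1/\varepsilon)$, a small enough $c$ makes $R\eta$ smaller than any prescribed absolute constant. In particular, assume that $R\eta\le m/2$. Using $\eta\le R\varepsilon\sqrt H$, inequality (6) becomes
$$R(b-\tan\alpha)\ge\gamma m/2-CR\varepsilon\sqrt H.$$
This is nonnegative for $\gamma=C_0R\varepsilon\sqrt H$ with a large absolute $C_0$. After decreasing $c$, we have $\gamma\le C_0R\eta<1$. This value of $\gamma$ is realized by $\rho_{+1}=0$ and $\rho_{-1}=4\operatorname{artanh}\gamma$.

The rule is robust by Lemma 2.2. Its excess cost is at most $b+\|w-u\|\le2b=O(\varepsilon\sqrt L)$. Theorem 3.3 with $k=2$ gives optimality. ∎

### A.4. Proofs of Section 4

*Proof of Theorem 4.1.* Put $\kappa=\log N/\log(ed/L)$. For $N\ge d$, this number is bounded below by an absolute constant. By Proposition 3.1, it suffices to compare $\Delta_\varepsilon$ with $\varepsilon(1+\sqrt L/\kappa)$.

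*Lower bound.* Let $N\ge d$, $\dim V\le N$ and $k=\lceil16\kappa\rceil$. If $L<L_0$ or $k>\sqrt L$, then $\Delta_\varepsilon\ge2\pi\varepsilon$ suffices. Otherwise $\kappa\ge1$, $k\le17\kappa$ and $N\ge256$. Take $u,u',F,G,D$ and $t$ from Lemma A.1. Then
$$t^k\le\big(L/(ed)\big)^{k/2}\le N^{-8},\qquad\|D\|_1\le\varepsilon\sqrt N.$$

Let $\bar V\subset L^1(S^{d-1})$ consist of the radial averages $\bar p(x)=\mathbb E\,p(\|X\|x)$, $x\in S^{d-1}$, of the features $p\in V$. Two bounded functions that are constant along rays have the same $V$-summary if their difference is orthogonal to $\bar V$ on the sphere.

Choose an Auerbach basis $(p_i)$ of $\bar V$ for the $L^1$ norm, and put
$$E=\Big\{\sum_i|p_i|>N^2\Big\}.$$
Markov's inequality gives $\mathbb P(E)\le1/N$. Also $\|p_i1_{E^c}\|_2^2\le N^2\|p_i\|_1=N^2$. By Lemma A.1(c),
$$\mathbb E_O\Big[\|(D\circ O)1_E\|_1+\sum_i\big|\langle D\circ O,\,p_i1_{E^c}\rangle\big|\Big]\le\frac{\varepsilon\sqrt N}{N}+N\cdot\varepsilon\sqrt N\,N^{-4}\cdot N\le\frac\varepsilon8.$$
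Fix $O$ for which the bracket is at most $\varepsilon/8$. Replace $F,G,D$ by their compositions with $O$, and rotate $u,u'$ accordingly.

By (F5), the functional $p\mapsto\langle D1_{E^c},p\rangle$ has norm at most $\varepsilon/8$ on $\bar V$. The Hahn-Banach theorem extends it to $L^1$ with the same norm. Thus some function $\phi$ with $|\phi|\le\varepsilon/8$ makes $D1_{E^c}-\phi$ orthogonal to $\bar V$. Define
$$F^\star=(1-\varepsilon/8)(F-\phi),\qquad G^\star=(1-\varepsilon/8)(G1_{E^c}+F1_E).$$
Both functions take values in $[-1,1]$, and their difference is orthogonal to $\bar V$. Each of $\|F^\star-h_u\|_1$ and $\|G^\star-h_{u'}\|_1$ is at most $\varepsilon/2+\varepsilon/8+\varepsilon/8$. Extending along rays and rounding by (F3) gives
$$\Delta_\varepsilon(V)\ge\frac{\varepsilon\sqrt L}{60k}\ge\frac{\varepsilon\sqrt L}{1020\,\kappa}.$$

*Upper bound.* Let $j\le\sqrt L$ be odd. Write the test function of Lemma A.2 as $p_v(x)=\sum_{n\le j}a_n(v^\top x)^n$. The coefficient bound in that lemma gives
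$$\sum_n|a_n|\le e^j\max\{1,1/t\}^j\le M:=(ed/L)^j,$$
where $t$ now has its meaning from Lemma A.2. For $v,x\in B$,
$$p_v(x)=\Big\langle\bigoplus_n\operatorname{sign}(a_n)\sqrt{|a_n|}\,v^{\otimes n},\ \bigoplus_n\sqrt{|a_n|}\,x^{\otimes n}\Big\rangle=:\langle\Psi(v),\Phi(x)\rangle.$$
Both vectors have squared norm at most $M$. Moreover, $p_v(x)$ is $jM$-Lipschitz in each argument on $B$.

Put $\delta=c_1/\sqrt d$. Take a $\delta/(4jM)$-net of $B$ with at most $(12jM/\delta)^d$ points, and let $\hat x$ be a measurably chosen nearest net point to $x$. By (F6), some linear map $\Lambda$ preserves all the inner products $\langle\Psi(\hat v),\Phi(\hat x)\rangle$ to within $\delta/2$. Since $j\le M$, its target dimension can be taken to be at most
$$CM^2d^2\log(12jM/\delta)\le C_2M^3d^{5/2}$$
for an absolute $C_2\ge2$.

Let $V$ be spanned by the coordinates of $x\mapsto\Lambda\Phi(\hat x)$. For each unit $v$, the function $x\mapsto\langle\Lambda\Psi(\hat v),\Lambda\Phi(\hat x)\rangle$ lies in $V$ and is uniformly within $\delta$ of $p_v$. Lemma A.2 gives $\Delta_\varepsilon(V)\le C\varepsilon\sqrt L/j$.

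Now let $N\ge d^3$. If $\kappa\ge36$ and $N\ge C_2^{12}$, take the largest odd $j\le\min\{\sqrt L,\kappa/36\}$. Then
$$\dim V\le N^{1/12}\cdot N^{1/12}\cdot N^{5/6}=N,$$
and the bound follows. In the remaining cases $\kappa$ is bounded by an absolute constant, because $\kappa\le\log N$. The space $V=\mathcal P_1$ then suffices, by Theorem 3.3. ∎

*Proof of Theorem 4.2.* Take $\varepsilon$ small enough that $\zeta\le1/2$, and let $u\in\mathcal U_\varepsilon(f)$. By (4), the angle between $w$ and $u$ is acute, and its squared sine is at most $\zeta$. Hence $u^\top w\ge1-\zeta$.

The triangle inequality for $\operatorname{dis}$ gives $|\psi-\angle(u,x_0)|\le\pi\varepsilon$. Consequently,
$$\big|u^\top x_0-\|x_0\|\cos\psi\big|\le\pi\varepsilon\|x_0\|.$$
It follows that
$$u^\top x_r\ge\|x_0\|\big(\cos\psi-\pi\varepsilon+(\pi\varepsilon-\cos\psi)_+\big)\ge0,$$
so the rule is robust. Its cost satisfies
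$$\|x_r-x_0\|\le\frac{(-u^\top x_0)_++2\pi\varepsilon}{1-\zeta}\le(-u^\top x_0)_++2\pi\varepsilon+C\zeta.$$
Since $\zeta=O(\varepsilon^2L)$, the claim follows. ∎
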